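\documentclass[12pt]{amsart}
\usepackage[text={500pt,650pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ds}{\dot\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title[Gaussian fluctuations of multioverlaps]{Gaussian fluctuations of multioverlaps\\ in optimal Bayesian inference}
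\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barbier and Panchenko showed that a little side-information makes all multioverlaps of a Bayes-optimal posterior concentrate. We ask whether side-information also dictates the form of their fluctuations, and prove that it does. For any bounded signal and any data, at a typical strength of a Gaussian side channel, the thermal fluctuations at scale $N^{-1/2}$ are approximately a polynomial in finitely many linear statistics of the replicas, plus independent Gaussian noise. Consequently, the centred multioverlaps of all orders obey a joint central limit theorem exactly when one third-order correlation of the ordinary overlap vanishes. We verify this for the diluted planted $p$-spin model, at every degree and every positive noise level. We also give a model where the criterion fails under all weak memoryless side channels, and an adaptive perturbation that forces the central limit theorem in every model.
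\end{abstract}
\maketitle

\section{Introduction}

In optimal Bayesian inference the joint law of the signal and the data is known, and one studies the exact posterior. Much of the rigorous theory rests on the fact that a little side-information simplifies this posterior, almost regardless of the model. Revealing a few entries of the signal decorrelates the spins \cite{M,CKPZ}. A weak Gaussian observation makes the overlap of two replicas concentrate \cite{KM}; see \cite{CI} for a recent version. By adding exponentially distributed observations, Barbier and Panchenko \cite{BP} obtained strong replica symmetry, that is, concentration of the overlaps of any number of replicas. This is the input needed for cavity computations on sparse graphs, as in \cite{DM}.

These results are laws of large numbers. Central limit theorems for overlaps have so far been proved model by model. The main examples are the Sherrington--Kirkpatrick model at high temperature \cite{GT,T} and, in the work of Camilli, Contucci and Mingione \cite{CCM}, on the Nishimori line. The latter builds on the sharp overlap estimates of \cite{EKJ} and uses the dense Gaussian couplings in an essential way. We know of no counterpart covering the phase diagram of a diluted model, and of no model-free statement.

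It is not clear that a model-free statement should exist. The overlap is the inner product of two independent samples from a measure with no independence structure. The classical results on random projections \cite{DF} need a uniformly distributed direction, whereas here the direction is another replica. Even for log-concave measures, the central limit theorem for this inner product is tied to the Kannan--Lov\'asz--Simonovits problem, as shown by Jiang, Lee and Vempala \cite{JLV}.

We show that the usual Gaussian side channel nevertheless leaves only one obstruction to a central limit theorem for the centred multioverlaps: eigenvalues of order $\sqrt N$ of the posterior covariance matrix, which we call outliers. Everything else contributes independent Gaussian noise. Outliers are detected by the two-replica overlap, so this overlap controls all the others at the level of fluctuations, much as it does in \cite{BP} at the level of concentration. Using the theorem of \cite{BP}, we prove that the diluted planted $p$-spin model has no outliers. Other models do have them, but they can always be removed by observing the signal in directions chosen from the data. Our results concern thermal fluctuations and involve an average over the strength of the perturbation, so they do not contain those of \cite{CCM}.

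Increasing the strength of a Gaussian channel is Eldan's stochastic localisation \cite{E1,EM}. Steering the observations by the current covariance is also an idea of Eldan \cite{E1,E2}. The new step is to look at the process on the time scale $N^{-1/2}$, where it is nearly stationary. Stationarity forces the covariance, apart from its outliers, to stay fixed. Together with the linear growth of the overlap, this forces a smoothed version of the posterior to be Gaussian in total variation. We then remove the smoothing with a truncated form of Ingster's second moment identity \cite{IS}.

\section{Setting and main results}

\subsection{Base model and perturbed model}
A \emph{model} is a pair $(\sigma^*,Y)$, where the signal $\sigma^*$ takes values in $[-1,1]^N$ and the data $Y$, which include any hyperparameters, take values in a standard Borel space. We do not assume a product prior, symmetry among spins, or concentration of the free energy.

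Fix $\eps>0$. As in \cite{BP}, the statistician also receives
\begin{equation}\label{side}
Y^{\rm gauss}=\sqrt t\,\sigma^*+Z,\qquad t=\lambda\eps,\qquad \lambda\sim\mathcal U[1/2,1],
\end{equation}
where $\lambda$ is known and $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^N$. The bracket $\la\,\cdot\,\ra$ is the average over independent samples $\sigma^1,\sigma^2,\ldots$ from the posterior. The symbols $\E$ and $\PP$ refer to all other randomness, including $\lambda$. For matrices, $\|M\|$ is the Hilbert--Schmidt norm, $M:M'$ the associated inner product, and $\|M\|_\op$ the operator norm.

\subsection{Fluctuations of the multioverlaps}
Put
\[
m:=\la\sigma\ra,\qquad \ds:=\sigma-m,\qquad C:=N^{-1/2}\la\ds\ds^T\ra .
\]
For a nonempty finite set $S$ of replica indices and an integer $r\ge0$, let
\[
R_S:=\frac1N\sum_{i\le N}\prod_{\ell\in S}\sigma_i^\ell,\qquad
Q_{S,r}:=\frac1{\sqrt N}\sum_{i\le N}m_i^r\prod_{\ell\in S}\ds_i^\ell .
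\]
For Ising spins the $R_S$ are all the multioverlaps of \cite{BP}. Expanding the product gives
\begin{equation}\label{expand}
\sqrt N\big(R_S-\la R_S\ra\big)=\sum_{\emptyset\ne S'\subseteq S}Q_{S',|S\setminus S'|}\,.
\end{equation}
For $|S|=2$ this is the thermal part of Talagrand's decomposition \cite{T}. We call $Q_{S,r}$ a \emph{centred multioverlap} if $|S|\ge2$ and a \emph{linear term} if $|S|=1$. We abbreviate $Q_{\ell\ell'}:=Q_{\{\ell,\ell'\},0}$.

Fix $n\ge3$ and let $Q$ be the vector of all $Q_{S,r}$ with $S\subseteq\{1,\ldots,n\}$ and $r\le n$. Entries with different sets $S$ are uncorrelated. In the Appendix we check that
\begin{equation}\label{tight}
\E\|C\|^2\le2/\eps,\qquad \E\la Q_{S,r}^2\ra\le 2(1+r^2)/\eps .
\end{equation}

For $\eta>0$ let $\Pi:=\one(C>\eta)$ be the spectral projection on the \emph{outliers}. Its expected rank is at most $2/(\eps\eta^2)$, whatever $N$. Define $Q^\eta$ from $Q$ by replacing every $\ds^\ell$ by $\Pi\ds^\ell$ in the centred multioverlaps, and keeping the linear terms. Thus $Q^\eta$ is a polynomial in finitely many linear statistics of the replicas. Let $g^\eta$ be a centred Gaussian vector, independent of the replicas, with the covariance of $Q-Q^\eta$ under $\la\,\cdot\,\ra$. Finally, $\mathrm d$ denotes the L\'evy--Prokhorov distance between laws conditional on all observations.

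\begin{theorem}[Structure of the fluctuations]\label{main}
For all $\eps,\delta>0$ and $n$ there exist $\eta_0>0$ and $N_0$ with the following property. For every model with $N\ge N_0$ there is a deterministic $\eta\in[\eta_0,\delta]$ such that
\[
\E\,\mathrm d\big(Q,\;Q^\eta+g^\eta\big)\le\delta .
\]
\end{theorem}

For the ordinary overlap, the theorem says that the array $\sqrt N(R_{\{\ell,\ell'\}}-\la R_{\{1,2\}}\ra)$ is close in law to
\[
\xi(\sigma^\ell)+\xi(\sigma^{\ell'})+X(\sigma^\ell)\cdot X(\sigma^{\ell'})+\|C-C\Pi\|\,g_{\ell\ell'},
\]
where $\xi=N^{-1/2}m\cdot\ds$, $X=N^{-1/4}\Pi\ds$, and the $g_{\ell\ell'}$ are independent standard Gaussians. The Gaussian term is present unless the signal is almost exactly recovered, because
\[
\|C-C\Pi\|\ge N^{-1/2}\tr(C-C\Pi)\ge N^{-1}\la|\ds|^2\ra-N^{-1/2}\|C\|^2/\eta .
\]
We make no claim on the law of the linear terms. For example, $Q_{\{1\},0}$ takes at most two values if the prior is supported on $\sum_i\sigma_i=\pm\sqrt N$.

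Along a sequence of models, call a vector of functions of the replicas \emph{asymptotically Gaussian} if its distance $\mathrm d$ to the centred Gaussian vector with the same covariance tends to zero in probability.

\begin{corollary}[A third moment criterion]\label{crit}
For any sequence of models and any $\eps>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $n$, the vector of centred multioverlaps is asymptotically Gaussian.
\item[(ii)] $\la Q_{12}Q_{23}Q_{31}\ra\to0$ in probability.
\item[(iii)] $\|C\|_\op\to0$ in probability.
\end{enumerate}
\end{corollary}

\subsection{Examples}
In the \emph{diluted planted $p$-spin model}, $\sigma^*$ is uniform on $\{-1,1\}^N$. Each set $e$ of $p$ vertices is a hyperedge independently with probability $\alpha/\binom{N-1}{p-1}$. The data are the hypergraph and, for each hyperedge, the sign $\prod_{i\in e}\sigma_i^*$, flipped independently with probability $(1-\vartheta)/2$. This describes low-density generator matrix codes and, for $p=2$, the censored block model.

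\begin{theorem}[Central limit theorem in a diluted model]\label{diluted}
For all $p\ge2$, $\alpha>0$, $\vartheta\in[0,1)$ and $\eps>0$, the centred multioverlaps of the diluted planted $p$-spin model are asymptotically Gaussian.
\end{theorem}

No uniqueness of belief propagation fixed points is assumed, and the model may have first-order transitions.

The second example shows that outliers cannot be dropped from Theorem~\ref{main}. Let $N=2h^2$, let $\sigma^*$ be uniform on $\{-1,1\}^N$, and split the spins into $2h$ blocks of size $h$. In block number $b$ we observe $b$ independent uniformly random subsets, and the product of the spins in each of them.

\begin{proposition}[Persistent outliers]\label{example}
Perturb this model by passing each spin independently through one channel, which may depend on $N$, such that $\E[\E[\sigma_i^*\mid\text{output}]^2]\le3/4$. Then $\PP(\|C\|_\op\ge c)\ge c$ for large $N$, where $c>0$ is an absolute constant.
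\end{proposition}

This covers \eqref{side} at every $t\le3/4$, and also the full Gaussian and exponential perturbation of \cite{BP} at every value of its parameters $\lambda_k$.

\subsection{A perturbation forcing Gaussian fluctuations}
Replace \eqref{side} by a sequence of rounds. Each round has three steps, in which $m$ and $C$ refer to the current posterior and all noises are fresh standard Gaussians.
\begin{enumerate}
\item Observe the vector $N^{-1/4}\sigma^*$ plus noise.
\item With $m$ the mean after step (1), observe $\sum_im_i^r\sigma_i^*$ plus noise, for each $0\le r\le\ln N$.
\item As long as $\|C\|_\op>N^{-1/4}$, observe $v\cdot\sigma^*$ plus noise, where $v$ is a top unit eigenvector of $C$.
\end{enumerate}
Stop after a number of rounds chosen uniformly in $\{1,\ldots,\lceil\eps\sqrt N\rceil\}$. The rule is known to the statistician, so the perturbed model is still Bayes-optimal.

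\begin{theorem}[Forced central limit theorem]\label{force}
For any sequence of models, these observations increase the mutual information by at most $\eps N/2+O(N^{3/4}\ln N)$, and make the whole vector $Q$ asymptotically Gaussian. By \eqref{expand}, so is the vector of all $\sqrt N(R_S-\la R_S\ra)$, $S\subseteq\{1,\ldots,n\}$.
\end{theorem}

Since the sequence of models is arbitrary, the convergence is uniform over models. By diagonalisation the theorem also holds for some universal sequence $\eps_N\to0$, and then the mutual information per spin is asymptotically unchanged. Our proofs use compactness and give no explicit rates.

\subsection{Outline of the paper}
Section~\ref{sbulk} shows that the smoothed posterior is Gaussian away from its outliers. Section~\ref{sclt} removes the smoothing and treats the multioverlaps. Theorem~\ref{main}, Corollary~\ref{crit} and Theorem~\ref{force} follow in Section~\ref{slimit}. Section~\ref{sdil} proves Theorem~\ref{diluted}. The Appendix contains the proofs of \eqref{tight} and Proposition~\ref{example}.

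\section{The smoothed posterior is Gaussian}\label{sbulk}

\subsection{Preliminaries and statement}
For a random vector $\theta$ and an independent $Z\sim\gamma$, set $Y_s=\sqrt s\,\theta+Z$ and
\[
e_\theta(s):=\E\big|\E[\theta\mid Y_s]\big|^2,\qquad H_\theta(s):=\KL(\mathrm{Law}(Y_s)\,\|\,\gamma).
\]
We use two standard identities \cite{GSV,EM}. If $(\phi,\theta)$ is independent of $Z$ and has all moments, then
\begin{equation}\label{immse}
H_\theta(s)=\frac12\int_0^se_\theta(u)\,du,\qquad
\frac d{ds}\E\big(\E[\phi\mid Y_s]\big)^2=\E\big|\Cov(\phi,\theta\mid Y_s)\big|^2 .
\end{equation}
In particular $e_\theta'(s)=\E\|\Cov(\theta\mid Y_s)\|^2$. We also use the entropy inequality: for $0\le\phi\le1$ and $\beta>0$,
\begin{equation}\label{entropy}
\beta\int\phi\,dP\le\KL(P\,\|\,P')+e^\beta\int\phi\,dP'.
\end{equation}

The following setting covers both of our perturbations. For each $N$, let $x$ be a bounded random vector in $\mathbb R^N$ and $(\F_k)_{k\ge1}$ a filtration. Assume that $x+Z_k$ is $\F_{k+1}$-measurable, where $Z_k\sim\gamma$ is independent of $(x,\F_k)$. The filtration may contain any other information. Assume that
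\[
J=J_N\to\infty,\qquad \E|x|^2\le\kappa J
\]
for a constant $\kappa$. Let $\mu_k$ and $C_k$ be the mean and covariance of $x$ given $\F_k$. Let $j$ be independent and uniform on $\{1,\ldots,J\}$; we regard it as known. Write $\F=\F_j$, $C=C_j$ and $z=x-\mu_j$. For a threshold $\eta_N$, put
\begin{equation}\label{split}
\Pi=\one(C>\eta_N),\qquad K=C\Pi,\qquad A=C-K,\qquad w=z-\Pi z .
\end{equation}
We call $A$, the covariance of $w$, the \emph{bulk}.

\begin{proposition}[Gaussian bulk]\label{bulk}
Given $\eta_N^0\to0$, there exist a subsequence and thresholds $\eta_N\ge\eta_N^0$ tending to zero such that, with all laws conditional on $\F$ and for every integer $L\ge1$,
\begin{enumerate}
\item[(a)] $\E H_z(L)\le\kappa L^2/2$;
\item[(b)] $\lim_{\eta\to0}\limsup_N\E\|K\one(K\le\eta)\|^2=0$;
\item[(c)] $\E\TV\big(\sqrt L\,w+Z,\ \mathcal N(0,I+LA)\big)\to0$.
\end{enumerate}
\end{proposition}

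The rest of this section is the proof.

\subsection{Choice of the threshold}
Orthogonality of martingale increments gives, for every $T\ge1$,
\begin{equation}\label{energy}
\E|\mu_{j+T}-\mu_j|^2\le\kappa T .
\end{equation}
Let $G_T=T^{-1/2}(Z_j+\dots+Z_{j+T-1})$. The observation $U_T=\sqrt T z+G_T$ is $\F_{j+T}$-measurable. Hence $\E e_z(T)\le\kappa T$, and (a) follows from \eqref{immse}.

Comparing $\mu_{k+1}$ with the best affine estimator based on $x+Z_k$, we get
\begin{equation}\label{spectrum}
\sum_{k\ge1}\E\tr\big[C_k^2(I+C_k)^{-1}\big]\le\sum_{k\ge1}\E|\mu_{k+1}-\mu_k|^2\le\kappa J .
\end{equation}
So the measures $\rho_N(B)=\E\tr[C^2\one(C\in B)]$ on $[0,1]$ have mass at most $2\kappa$. Pass to a subsequence along which they converge weakly to some $\rho$. For fixed $0<\eta'<\eta$ we have $\limsup_N\rho_N([\eta',\eta])\le\rho((0,\eta])$, and the right side vanishes as $\eta\to0$. By a diagonal argument, (b) holds whenever $\eta_N\to0$ slowly enough. Fix such a sequence with $\eta_N\ge\eta_N^0$.

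\subsection{The bulk does not move}
Split each $C_k=A_k+K_k$ at the threshold $\eta_N$. Call a sequence of random matrices \emph{thin} if, for each $\delta>0$, it can be written as $M'+M''$, where $M'$ has bounded expected trace norm and $\limsup_N\E\|M''\|\le\delta$. Sums and conditional expectations of thin sequences are thin. If $M$ is thin and $H$ is any random matrix, then
\begin{equation}\label{thin}
\|H\|\le1\ \text{ and }\ \|H\|_\op\le\eta_N'\to0\quad\Longrightarrow\quad\E|H:M|\to0,
\end{equation}
where $\eta_N'$ is deterministic.

\begin{lemma}\label{frozen}
For each fixed $T$, the sequence $C_{j+T}-A_j$ is thin.
\end{lemma}

\begin{proof}
Suppose $0\le\phi_k\le1+\|C_k\one(C_k\le1)\|$ for all $k$. By telescoping and \eqref{spectrum},
\begin{equation}\label{shift}
\E\phi_{j+T}\le\E\phi_j+\frac TJ\big(1+\sqrt{2\kappa J}\big)=\E\phi_j+o(1).
\end{equation}
By \eqref{spectrum}, the eigenvalues of $C_{j+T}$ above a fixed $\eta\le1$ have expected sum at most $2\kappa/\eta$. Those in $(\eta_N,\eta]$ are controlled by (b) and \eqref{shift}. Thus $K_{j+T}$ and $K_j$ are thin. The matrix
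\[
C_j-\E[C_{j+T}\mid\F]=\Cov(\mu_{j+T}\mid\F)
\]
is thin by \eqref{energy}. Hence $\E[A_{j+T}\mid\F]-A_j$ is thin.

Write $A'=A_{j+T}$, $\Phi=(1+\|A\|^2)^{1/2}$ and $\Phi'=(1+\|A'\|^2)^{1/2}$. Applying \eqref{thin} with $H=A/\Phi$ gives $\E[A:(A'-A)/\Phi]\to0$. By \eqref{shift}, $\E\Phi'\le\E\Phi+o(1)$. On the other hand,
\[
\Phi'-\Phi-\frac{A:(A'-A)}\Phi
=\frac{\Phi^2\Phi'^2-(1+A:A')^2}{\Phi\,(\Phi\Phi'+1+A:A')}
\ge\frac{\|A'-A\|^2}{2\Phi^2\Phi'} .
\]
The variables $\Phi,\Phi'$ are bounded in $L^2$ by \eqref{spectrum}. Therefore $\|A'-A\|\to0$ in probability and in $L^1$. So $C_{j+T}-A_j=K_{j+T}+(A'-A)$ is thin.
\end{proof}

\subsection{The response to a new observation is linear}
Fix $L$. Let $y=(I-\Pi)U_L$, an observation of $w$ alone, and set
\[
b:=\E[w\mid\F,y]-\sqrt L\,Ay .
\]

\begin{lemma}\label{linear}
$\E|b|\to0$.
\end{lemma}

The idea is that a nonlinear response would make $\E|\mu_{j+T}-\mu_j|^2$ grow faster than \eqref{energy} allows.

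\begin{proof}
By \eqref{energy} and \eqref{spectrum}, $\E|b|^2$ is bounded. So it suffices to prove $\E\,a\cdot b\to0$ for $a=b/\max(1,|b|)$. Note that
\begin{equation}\label{incoh}
\E[aa^T\mid\F]\preceq\E[bb^T\mid\F]\preceq2A+2L(A^2+LA^3),
\end{equation}
and the last matrix has operator norm $O(\eta_N)$.

\emph{Step 1: conditioning on the signal.} Let $\Gamma=\E[aa^T\mid\F,x]$. We claim that $\E\|\Gamma\|^2\to0$. Build $U_L'$ and $a'$ in the same way from the next $L$ noises, so that $\E\|\Gamma\|^2=\E(a\cdot a')^2$. If $U_L$ and $U_L'$ were independent given $\F$, this would be $O(\eta_N)$ by \eqref{incoh} and $|a|\le1$.

Their conditional mutual information is at most the expected relative entropy of their joint law with respect to $\gamma\otimes\gamma$. After a rotation, this equals $\E H_z(2L)\le2\kappa L^2$. The claim follows from \eqref{entropy}, letting $N\to\infty$ and then $\beta\to\infty$.

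\emph{Step 2: Hermite expansion.} Given $(\F,x)$, the vector $a$ is a function of $G_L$. Its Hermite expansion starts with $a_0+a_1G_L$, where $a_0$ is a vector and $a_1$ a matrix. Bessel's inequality gives $a_0a_0^T+a_1a_1^T\preceq\Gamma$. Hence $\E|a_0|^2\to0$, $\|a_1\|\le1$, and $\|a_1\|_\op\to0$ in probability.

Choose $\eta_N'\to0$ with $\PP(\|a_1\|_\op>\eta_N')\to0$, and put $H=a_1\one(\|a_1\|_\op\le\eta_N')$. Since $\E|Az|^2=\E\tr A^3\to0$,
\begin{equation}\label{one}
\sqrt L\,\E\,a\cdot Ay=\sqrt L\,\E\,a\cdot AG_L+o(1)=\sqrt L\,\E\,H:A+o(1).
\end{equation}
Now fix $T>L$. The correlation between $G_L$ and $G_T$ is $\sqrt{L/T}$, so conditioning on $G_T$ multiplies the Hermite coefficients of degree $k$ by $(L/T)^{k/2}$. Therefore
\begin{equation}\label{mehler}
\Big(\E\big|\E[a\mid\F,x,G_T]-\sqrt{L/T}\,HG_T\big|^2\Big)^{1/2}\le L/T+o(1).
\end{equation}

\emph{Step 3: integration by parts.} Let $\G\subseteq\F_{j+T}$ be generated by $\F$ and the vectors $x+Z_k$, $j\le k<j+T$. Let $\hat\mu$ and $\hat C$ be the mean and covariance of $z$ given $\G$. Then $\E|\hat\mu|^2\le\kappa T$. Moreover $\hat\mu$ is a function of $(\F,U_T)$, with Jacobian $\sqrt T\hat C$ in $U_T$.

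The vector $a$ is $\G$-measurable and lies in the range of $I-\Pi$. By \eqref{mehler} and Gaussian integration by parts in $G_T$,
\begin{equation}\label{two}
\E\,a\cdot w=\E\,a\cdot\hat\mu\le\sqrt L\,\E\,H:\hat C+L\sqrt{\kappa/T}+o(1).
\end{equation}
The sequence
\[
\hat C-A=\E[C_{j+T}-A\mid\G]+\Cov(\mu_{j+T}\mid\G)
\]
is thin by Lemma~\ref{frozen} and \eqref{energy}. Subtracting \eqref{one} from \eqref{two} and using \eqref{thin}, we obtain $\limsup_N\E\,a\cdot b\le L\sqrt{\kappa/T}$. Since $a\cdot b\ge0$ and $T$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bulk}(c)]
Condition on $\F$ and work in the range of $I-\Pi$; on its complement both laws are standard Gaussian. Let $f$ be the density of the law of $y$ with respect to $\gamma'=\mathcal N(0,I+LA)$. Then
\[
\nabla\ln f(y)=\sqrt L\,\E[w\mid\F,y]-y+(I+LA)^{-1}y=\sqrt L\,b+L^2A^2(I+LA)^{-1}y .
\]
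The last term has mean square at most $L^4\eta_N^2\|A\|^2$. The Gaussian $L^1$ Poincar\'e inequality \cite{P} states that
\[
\int|f-1|\,d\gamma'\le\sqrt{\tfrac\pi2\|I+LA\|_\op}\int|\nabla f|\,d\gamma' .
\]
The last integral equals $\E[\,|\nabla\ln f(y)|\mid\F]$. Its expectation tends to zero by Lemma~\ref{linear}.
\end{proof}

\section{Removing the smoothing}\label{sclt}

In this section $\la\,\cdot\,\ra$ is a deterministic sequence of measures on $[-1,1]^N$. Let $z=N^{-1/4}\ds$, whose covariance is $C$. We use the notation \eqref{split} for some $\eta_N\to0$.

Call a sequence of random vectors $\theta$ \emph{undetectable} if $\sup_NH_\theta(s)<\infty$ for every $s$. We assume:
\begin{enumerate}
\item[(A)] $z$ is undetectable;
\item[(B)] $\lim_{\eta\to0}\limsup_N\|K\one(K\le\eta)\|=0$;
\item[(C)] $\TV(\sqrt Lw+Z,\sqrt Lw_0+Z)\to0$ for every integer $L\ge1$, where $w_0\sim\mathcal N(0,A)$.
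\end{enumerate}

\begin{proposition}\label{det}
Under (A)--(C), the difference between the characteristic functions of $Q$ and of $Q^{\eta_N}+g^{\eta_N}$ tends to zero pointwise.
\end{proposition}

\subsection{Undetectable directions}
Let $f_\theta(y)=\E e^{\theta\cdot y-|\theta|^2/2}$ be the density of $\theta+Z$ with respect to $\gamma$.

\begin{lemma}\label{undet}
Let $\theta$ be undetectable.
\begin{enumerate}
\item[(i)] The sequences $\int\|\nabla^2f_\theta\|\,d\gamma$ and $\|\E\theta\theta^T\|$ are bounded.
\item[(ii)] $\theta$ remains undetectable when conditioned on events of probability bounded below.
\item[(iii)] Let $\theta'$ be undetectable, and let $D$ be a random matrix of bounded operator norm, with $(D,\theta')$ independent of $\theta$. Then $D\theta+\theta'$ is undetectable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $M_s=\E[\theta\theta^T\mid Y_s]$. The two quantities are $\E\|M_1\|$ and $\|M_0\|$, and $\E\|M_s\|$ is nondecreasing by Jensen's inequality. By \eqref{immse},
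\[
\E\|M_1\|\le\int_1^2\big(\sqrt{e_\theta'}+e_\theta\big)\le\sqrt{e_\theta(2)}+e_\theta(2),\qquad e_\theta(2)\le2H_\theta(3).
\]

(ii) The conditioned density of $Y_s$ is at most a constant times the original one.

(iii) Write $Z=(Z_1+Z_2)/\sqrt2$ and attach one noise to each summand. Data processing, the chain rule and convexity give $H_{D\theta+\theta'}(s)\le H_{\theta'}(2s)+\E_DH_{D\theta}(2s)$, with $D$ frozen in the last term. If $\|D\|_\op\le1$, the kernel $y\mapsto Dy+(I-DD^T)^{1/2}Z'$ preserves $\gamma$, so $H_{D\theta}\le H_\theta$. The general case follows by scaling.
\end{proof}

In particular $\|C\|$ is bounded and $w$ is undetectable. So is $w_0$, since $H_{w_0}(s)\le s^2\|A\|^2/4$.

\begin{lemma}[Gaussian projections]\label{proj}
Let $\theta$ be undetectable and independent of $\sigma$, and set
\[
F_\theta(\sigma):=e^{\ii\theta\cdot w}-e^{-\theta^TA\theta/2}.
\]
For any deterministic functions $h=h_N(\sigma)$ with $|h|\le1$, we have $\la hF_\theta\ra\to0$ in probability over $\theta$.
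\end{lemma}

\begin{proof}
First take $h=1$. By Lemma~\ref{undet}(i), $\E\theta^TA\theta$ is bounded. If the claim fails, then along a subsequence we can condition $\theta$ on an event of probability bounded below on which $\theta^TA\theta$ is bounded and one of $\pm\mathrm{Re}\la F_\theta\ra$, $\pm\mathrm{Im}\la F_\theta\ra$ exceeds a positive constant.

By Lemma~\ref{undet}(ii), it therefore suffices to show the following. If $\theta^TA\theta$ is bounded, and $\theta\cdot w$ and $\theta\cdot w_0$ converge in law to $V$ and $V_0$, then $V$ and $V_0$ have the same law. The variable $V_0$ is sub-Gaussian, and $\theta$ may be replaced by any real multiple. So it is enough to prove $\E e^V=\E e^{V_0}$.

Let $\phi_R(y)$ be the indicator that $f_\theta$, $\|\nabla^2f_\theta\|$, $\|\nabla^2f_w\|$ and $\|\nabla^2f_{w_0}\|$ are all at most $R$ at $y$. Completing the square gives
\begin{align}
\E\big[e^{\theta\cdot w}\phi_R(\theta+w+Z)\big]&=\int f_\theta f_w\,\phi_R\,d\gamma,\label{ingster}\\
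\E\big[(\theta\cdot w)^2e^{\theta\cdot w}\phi_R(\theta+w+Z)\big]&=\int(\nabla^2f_\theta:\nabla^2f_w)\,\phi_R\,d\gamma\le R^2.\nonumber
\end{align}
The second line makes the variables on the left of \eqref{ingster} uniformly integrable for fixed $R$. Hence the upper limit of \eqref{ingster} is at most $\E e^V$.

By Lemma~\ref{undet}, $\gamma(\phi_R=0)=O(1/R)$ and $\theta+w$ is undetectable. So \eqref{entropy} shows that $\PP(\phi_R(\theta+w+Z)=0)\to0$ as $R\to\infty$, uniformly in $N$. Truncating $e^{\theta\cdot w}$ at a large constant, we conclude that \eqref{ingster} tends to $\E e^V\in(0,\infty]$ as $N\to\infty$ and then $R\to\infty$.

The same holds for $w_0$. For fixed $R$ the two integrals differ by at most $R\int|f_w-f_{w_0}|\,d\gamma$, which vanishes by (C). This settles the case $h=1$.

For general $h$, let $\theta'$ be an independent copy of $\theta$. We have
\[
\E(\theta^TA\theta')^2\le\|A\|_\op^2\|\E\theta\theta^T\|^2\to0 .
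\]
The first part, applied to $\theta$, $\theta'$ and $\theta-\theta'$, then shows that $\la F_\theta\overline{F_{\theta'}}\ra\to0$ in probability. By Cauchy--Schwarz over two replicas,
\[
\E|\la hF_\theta\ra|^2\le\big(\E|\la F_\theta\overline{F_{\theta'}}\ra|^2\big)^{1/2}\to0.\qedhere
\]
\end{proof}

\subsection{Concentration of the conditional variances}
Call a sequence of positive semidefinite matrices $M$ \emph{flat} if $\|M\|$ is bounded and $\|M\|_\op\to0$. By (B),
\begin{equation}\label{Kflat}
K:M\to0\qquad\text{for every flat }M.
\end{equation}
By Schur's product theorem, the entrywise product $M\circ H$ is flat when $M$ is flat and $H$ is positive semidefinite with bounded diagonal. Examples of such $H$ are $\sqrt NC$, $\sqrt NA$ and $\sqrt NK$.

A \emph{local polynomial} is a random vector of the form
\[
\theta_i=N^{-1/4}\sum_{\emptyset\ne S\subseteq\{1,\ldots,n\}}c_{S,i}\prod_{\ell\in S}\ds_i^\ell,
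\]
with deterministic, uniformly bounded coefficients.

\begin{lemma}\label{shell}
Every local polynomial $\theta$ is undetectable. For every flat $M$, we have $\theta^TM\theta-\la\theta^TM\theta\ra\to0$ in probability.
\end{lemma}

\begin{proof}
We start with $\theta=z$. Let $\tau_L(y)=(y^TMy-\tr M)/L$. For $u=w$ and for $u=w_0$,
\[
\E\big(\tau_L(\sqrt Lu+Z)-u^TMu\big)^2\le\|M\|^2\big(4\|A\|_\op/L+2/L^2\big).
\]
The variance of $w_0^TMw_0$ is at most $2\|A\|_\op^2\|M\|^2\to0$. Using (C) and then letting $L\to\infty$, we get $w^TMw-M:A\to0$ in probability. By \eqref{Kflat} and Cauchy--Schwarz, $z^TMz-w^TMw\to0$ in $L^1$. This proves the claim for $z$. As it holds for all flat sequences, it is uniform over flat families with common bounds.

We proceed by induction on $n$. Write
\[
\theta=Dz^n+\theta',\qquad D=\mathrm{diag}(c+N^{1/4}\theta''),
\]
where $c=c_{\{n\}}$ and $\theta',\theta''$ are local polynomials in the first $n-1$ replicas. The entries of $D$ are bounded, so $\theta$ is undetectable by Lemma~\ref{undet}(iii).

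In $\theta^TM\theta$, the term $\theta'^TM\theta'$ concentrates by induction. The cross term has second moment $O(\|C\|_\op\|M\|_\op\la\theta'^TM\theta'\ra)=o(1)$. By the first paragraph, the remaining term is, up to $o(1)$ in probability,
\[
(DMD):C=(u+\theta'')^TM'(u+\theta''),\qquad u=N^{-1/4}c,\quad M'=M\circ\sqrt NC .
\]
The matrix $M'$ is flat, and $u^TM'u=c^T(M\circ C)c$ is deterministic and bounded. The new cross term has second moment $O(\|\la\theta''\theta''^T\ra\|\,\|M'\|_\op\,u^TM'u)=o(1)$. Finally, $\theta''^TM'\theta''$ concentrates by induction.
\end{proof}

\subsection{Multioverlaps: proof of Proposition~\ref{det}}
A fixed linear combination of the entries of $Q$ has the form $\sum_SP_S$, where
\[
P_S=N^{-1/2}\sum_ic_{S,i}\prod_{\ell\in S}\ds_i^\ell
\]
with bounded coefficients. Let $\sum_SP_S^\eta$ be the same combination of the entries of $Q^\eta$.

For $|S|\ge2$, split every factor as $\ds^\ell=\Pi\ds^\ell+(I-\Pi)\ds^\ell$. The resulting terms are uncorrelated. A term with factors of both kinds has variance $K:(A\circ H)$, with $H$ positive semidefinite of bounded diagonal. This tends to zero by \eqref{Kflat}. Hence, up to $o(1)$ in $L^2$, the difference $P_S-P_S^{\eta_N}$ is obtained from $P_S$ by applying $I-\Pi$ to the replica of smallest index only. Grouping the sets by that index,
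\begin{equation}\label{mart}
\sum_S(P_S-P_S^{\eta_N})=\sum_{\ell<n}\theta_\ell\cdot w^\ell+o_{L^2}(1),
\end{equation}
where $\theta_\ell$ is a local polynomial in the replicas $\ell+1,\ldots,n$. The variance of \eqref{mart} is $\sum_\ell v_\ell+o(1)$, with $v_\ell=\la\theta_\ell^TA\theta_\ell\ra$. We must show that, for $h=\exp(\ii\sum_SP_S^{\eta_N})$,
\begin{equation}\label{goal}
\Big\la h\prod_{\ell<n}e^{\ii\theta_\ell\cdot w^\ell}\Big\ra-\la h\ra\prod_{\ell<n}e^{-v_\ell/2}\to0 .
\end{equation}

For fixed $\eta>0$, the same expansion bounds the variance of $P_S^{\eta_N}-P_S^\eta$ by a constant times $\|K\one(K\le\eta)\|$. By (B), we may thus replace $\eta_N$ by a fixed $\eta$ in the definition of $h$.

With the other replicas frozen, $h$ is then a constant of modulus one times
\[
h_u(\sigma^\ell)=\exp\big(\ii P_{\{\ell\}}+\ii\,u\cdot z^\ell\big).
\]
Here $u$ depends on the other replicas and lies in the range of $\one(C>\eta)$, a space of bounded dimension. Also $\eta\la|u|^2\ra\le\la u^TCu\ra=O(1)$. For each $R$, the family $\{h_u:|u|\le R\}$ has $L^2$-nets of any given precision whose size is bounded in $N$.

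Lemma~\ref{proj} therefore applies uniformly over this family. Together with Lemma~\ref{shell}, it lets us replace $e^{\ii\theta_1\cdot w^1}$ by $e^{-v_1/2}$ in \eqref{goal}: integrate over $\sigma^1$ first, noting that the later factors do not depend on it. Doing the same for $\ell=2,\ldots,n-1$ in turn proves \eqref{goal}.\qed

\section{Passing to the limit: proof of Theorems~\ref{main} and~\ref{force}}\label{slimit}

\begin{lemma}\label{combine}
In the setting of Proposition~\ref{bulk}, let $x=N^{-1/4}\sigma^*$ and let $\la\,\cdot\,\ra$ be the posterior given $\F$. If $\E\la|Q|^2\ra$ is bounded, then $\E\,\mathrm d(Q,Q^{\eta_N}+g^{\eta_N})\to0$ along the subsequence of that proposition.
\end{lemma}

\begin{proof}
Otherwise, along a further subsequence, the distance exceeds some $\delta>0$ with probability at least $\delta$. Conditions (A)--(C) and the boundedness of $\la|Q|^2\ra$ amount to countably many inequalities. By Proposition~\ref{bulk} and Markov's inequality, the constants in the $k$th one can be chosen so that it fails with probability at most $2^{-k-1}\delta$ for all large $N$.

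We can therefore choose one realisation of the posterior for each $N$ so that the distance exceeds $\delta$, (A)--(C) hold, and $\la|Q|^2\ra$ is bounded. The two vectors have the same second moments, so both are tight. Proposition~\ref{det} and L\'evy's continuity theorem give a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If the theorem fails, there are models with $N\to\infty$, and numbers $\eta_N^0\to0$, such that the expected distance exceeds $\delta$ for every $\eta\in[\eta_N^0,\delta]$.

Realise \eqref{side} through the path $y_t=t\sigma^*+B_t$, with $B$ a Brownian motion. For an independent $u\sim\mathcal U[0,1]$, put $t_k=\eps/2+(k-u)/\sqrt N$. Let $\F_k$ be generated by $u$, $Y$ and the path up to time $t_k$. Then
\[
N^{1/4}(y_{t_{k+1}}-y_{t_k})=N^{-1/4}\sigma^*+Z_k ,
\]
so Proposition~\ref{bulk} applies with $J=\lfloor\eps\sqrt N/2\rfloor$ and $\kappa=3/\eps$.

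The time $t_j$ is uniform on a subinterval of $[\eps/2,\eps]$ of relative length $1-o(1)$. Hence \eqref{tight} gives the moment bound, and Lemma~\ref{combine} contradicts our assumption.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crit}]
We have $\la Q_{12}Q_{23}Q_{31}\ra=\tr C^3$ and $\|C\|_\op^3\le\tr C^3\le\|C\|_\op\|C\|^2$. By \eqref{tight}, (ii) and (iii) are equivalent. Under (iii), $\one(C>\eta_0)=0$ with probability tending to one for each $\eta_0$, so Theorem~\ref{main} gives (i).

Assume (i), and let $Q_{\ell\ell'}'$ be $Q_{\ell\ell'}$ clipped to $[-R,R]$. Then
\[
\la(Q_{12}-Q_{12}')^2\ra\le\|C\|^2-\la Q_{12}'^2\ra .
\]
By (i) and tightness of $\|C\|$, this vanishes in probability as $N\to\infty$ and then $R\to\infty$. By Cauchy--Schwarz, the triangle moment is continuous in the $L^2$ norm of its kernel. Since (i) gives $\la Q_{12}'Q_{23}'Q_{31}'\ra\to0$ for fixed $R$, (ii) follows.
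\end{proof}

\begin{proof}[Proof of Theorem~\ref{force}]
Let $J=\lceil\eps\sqrt N\rceil$. An observation in step (3) reduces the posterior variance of $v\cdot\sigma$ from more than $N^{1/4}$ to at most $1$ on average. It thus raises $|m|^2$ by at least $N^{1/4}-1$ in conditional expectation. As $|m|^2\le N$, the expected total number of these observations is $O(N^{3/4})$, and each round terminates almost surely.

Each scalar observation carries at most $\frac12\ln(1+N^2)$ nats, and each vector observation at most $\sqrt N/2$. The chain rule gives the bound on the mutual information.

Let $\F_k$ be the information after $k$ rounds, $m$ the mean after round $j$, and $m'$ the mean used in step (2) of that round. Then $\E|m-m'|^2\le N/J$. For $r\le\ln N$, the statistic $\sum_i(m_i')^r\sigma_i$ has expected posterior variance at most $1$. Since $\|C\|_\op\le N^{-1/4}$,
\[
\E\la Q_{\{1\},r}^2\ra\le\frac2N\big(1+r^2N^{1/4}\,\E|m-m'|^2\big)\to0 .
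\]
The centred multioverlaps have second moments at most $\|C\|^2$, whose mean is bounded by \eqref{spectrum}.

Along any subsequence, apply Proposition~\ref{bulk} with $\eta_N^0=N^{-1/4}$, and then Lemma~\ref{combine}. Here $\Pi=0$, so $Q^{\eta_N}$ consists of the linear terms, which vanish. Hence $Q$ is asymptotically Gaussian.
\end{proof}

\section{The diluted $p$-spin model: proof of Theorem~\ref{diluted}}\label{sdil}

We check condition (iii) of Corollary~\ref{crit}, by showing that $\|C\|^2$ is carried by pairs of vertices at bounded distance in the hypergraph. In this section $t$ is not averaged. We use the Brownian coupling, so that $m(t)$ is a martingale. Put
\[
\Sigma_{ik}=\la\ds_i\ds_k\ra,\qquad q_N(t)=\E m_1(t)^2 .
\]
By \eqref{immse} and symmetry, $q_N'=\sum_k\E\Sigma_{1k}^2=\E\|C\|^2$.

It suffices to argue along a subsequence of any given subsequence. We may thus assume that $q_N\to q$ pointwise, and that the law of $m_1(t)$ converges for rational $t$. Let $\mathcal C$ be the set of continuity points of $q$ in $(0,\infty)$. Since $\E(m_1(t')-m_1(t))^2=|q_N(t')-q_N(t)|$, the law of $m_1(t)$ has a limit $\zeta_t$ for each $t\in\mathcal C$, and $\zeta_t$ is continuous on $\mathcal C$. Isolated vertices have positive density, so $q(t)<1$.

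\subsection{Strong replica symmetry in the cavity}
We use \cite[Theorems 2.1 and 2.2]{BP} in the following form. Consider Ising spins with a product prior and symmetry among spins. Add the Gaussian and exponential side observations of \cite{BP}, which can be chosen to carry $o(N)$ nats. If the perturbed log-partition function has variance $O(N)$, then the variance of each multioverlap under $\E\la\,\cdot\,\ra$, averaged over the perturbation parameters, tends to zero.

In our model the variance bound follows from the Efron--Stein inequality. Indeed, a hyperedge contributes a bounded term to the Hamiltonian, and the contributions of a vertex and of its side observations have bounded second moments.

\begin{lemma}\label{cavity}
Let $t\in\mathcal C$, and delete a fixed number of vertices together with their hyperedges. In the remaining system, the posterior law of any fixed number of spins converges in distribution to a product measure whose means are independent with law $\zeta_t$.
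\end{lemma}

\begin{proof}
Suppose that extra data $Y'$, independent of the Brownian motion, carry $o(N)$ nats. Let $\tilde m$ be the new posterior mean. The first identity in \eqref{immse} gives
\[
\frac12\int_0^\infty\E|\tilde m(s)-m(s)|^2ds\le I(\sigma^*;Y'\mid Y)=o(N).
\]
The integrand is the difference of the nondecreasing functions $\E|\tilde m(s)|^2$ and $\E|m(s)|^2$. Hence $\E|\tilde m(t)-m(t)|^2=o(N)$ for every $t\in\mathcal C$.

First take for $Y'$ the perturbation of \cite{BP}. We find that all moments $N^{-1}\sum_im_i(t)^k$ concentrate, so the empirical law of the $m_i(t)$ tends to $\zeta_t$ in probability.

Next take for $Y'$ the spins of the deleted vertices and of their neighbours. Given these, the full and the remaining systems have the same posterior on the remaining vertices. Comparing each system with this common posterior shows that the remaining one has the same limits $q$ and $\zeta_t$ on $\mathcal C$.

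Finally, raising $t$ by $\delta$ leaves an expected variance of at most $1/\delta$ along the top eigenvector of $\Sigma$. So $\E\|\Sigma\|_\op\le1/\delta+\E|m(t+\delta)-m(t)|^2$. In the remaining system this gives $\E\|\Sigma\|^2\le N\E\|\Sigma\|_\op=o(N^2)$. Consequently, for $k\ge2$,
\[
N^{-k}\sum_{i_1,\ldots,i_k}\E\la\ds_{i_1}\cdots\ds_{i_k}\ra^2=\E\la(\ds^1\cdot\ds^2/N)^k\ra\to0 .
\]
Symmetry among the vertices completes the proof.
\end{proof}

\subsection{Linear response on the tree}
Fix $D\ge1$. Consider the same inference problem on the Galton--Watson hypertree of depth $D$, in which each vertex of depth less than $D$ has a Poisson$(\alpha)$ number of child hyperedges. Vertices of depth less than $D$ are observed through the Gaussian channel of strength $s$. A vertex of depth $D$, called a leaf, reports a number $m_k$ such that $(\sigma_k^*,m_k)$ has law $\frac12(1+\sigma m)\zeta(dm)$. With $o$ the root, let
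\[
F(s,\zeta)=\E\la\sigma_o\ra^2,\qquad c_d(s,\zeta)=\E\sum_{k\text{ at depth }d}\Cov(\sigma_o,\sigma_k)^2\quad(d\le D).
\]
These functions are continuous because $\vartheta<1$. By \eqref{immse}, $\partial_sF=\sum_{d<D}c_d$.

The ball of radius $D$ around vertex $1$ converges in law to this hypertree, and its size is uniformly integrable. Given the ball, deleting its vertices of depth less than $D$ leaves a system as in Lemma~\ref{cavity}. Hence, for $t\in\mathcal C$ and $d\le D$,
\begin{equation}\label{local}
q(t)=F(t,\zeta_t),\qquad
c_d(t):=\lim_N\E\sum_{\mathrm{dist}(1,k)=d}\Sigma_{1k}^2=c_d(t,\zeta_t).
\end{equation}
By Fatou's lemma $\int_0^\infty\sum_dc_d(t)\,dt\le1$. In particular $c_D(t)\to0$ as $D\to\infty$, for almost every $t$.

\begin{lemma}[The susceptibility is local]\label{susc}
For almost every $t$, $q'(t)\le\sum_{d\ge0}c_d(t)$.
\end{lemma}

\begin{proof}
Take $t<t'$ in $\mathcal C$. A limit $\nu$ of the laws of $(m_1(t),m_1(t'))$ is a martingale coupling of $\zeta_t$ and $\zeta_{t'}$, with $\int(m'-m)^2d\nu=q(t')-q(t)$. Give each leaf a pair $(m_k,m_k')$ whose joint law with its spin is $\frac12(1+\sigma m')\nu(dm,dm')$. Keep $s=t$, start with the $m_k$ known, and reveal the $m_k'$ one leaf at a time. The mean of the root is then a martingale.

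For a leaf $k$, let $\beta_k$ be half the difference between the posterior means of $\sigma_o$ given $\sigma_k=1$ and given $\sigma_k=-1$. Let $u_k$ be the posterior mean of $\sigma_k$ when its own report is ignored. Neither depends on that report. Also $|u_k|\le\vartheta$, since the leaf lies in a single hyperedge. Because spins are binary,
\[
\la\sigma_k\ra=\frac{m_k+u_k}{1+m_ku_k},\qquad \Cov(\sigma_o,\sigma_k)=\beta_k\big(1-\la\sigma_k\ra^2\big),
\]
and revealing $m_k'$ changes $\la\sigma_o\ra$ by $\beta_k$ times the change in $\la\sigma_k\ra$.

Put $\Lambda=(1+\vartheta)/(1-\vartheta)$. Then $\la\sigma_k\ra$ is $\Lambda$-Lipschitz in $m_k$, and $1-\la\sigma_k\ra^2\ge(1-m_k^2)/\Lambda$. Given the other observations, $(m_k,m_k')$ has density $1+u_km'\in[1/\Lambda,\Lambda]$ with respect to $\nu$. Summing the squared martingale increments,
\[
F(t,\zeta_{t'})-F(t,\zeta_t)\le\Lambda^3\big(q(t')-q(t)\big)\,\E\sum_k\beta_k^2 .
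\]
As $t'\downarrow t$, the last expectation converges to its value $B_D$ when all leaves have law $\zeta_t$. The formula for the covariance and Jensen's inequality give $c_D(t)\ge\Lambda^{-3}(1-q(t))^2B_D$.

By \eqref{local},
\[
q(t')-q(t)=\int_t^{t'}\sum_{d<D}c_d(s,\zeta_{t'})\,ds+F(t,\zeta_{t'})-F(t,\zeta_t).
\]
At a point where $q'(t)$ exists and is finite, divide by $t'-t$ and let $t'\downarrow t$:
\[
q'(t)\le\sum_{d<D}c_d(t)+\frac{\Lambda^6\,c_D(t)}{(1-q(t))^2}\,q'(t).
\]
Now let $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{diluted}]
Choose a compact set $E\subseteq[\eps/2,\eps]$, of nearly full Lebesgue measure, which is null for the singular part of $dq$. The measures $q_N'\,dt$ converge vaguely to $dq$ on $(0,\infty)$. By the portmanteau theorem and \eqref{local},
\[
\limsup_N\int_E\E\sum_{\mathrm{dist}(1,k)>D}\Sigma_{1k}^2\,dt\le\int_E\Big(q'-\sum_{d\le D}c_d\Big)dt .
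\]
By Lemma~\ref{susc}, the left side tends to zero as $D\to\infty$. Its integrand is the expected squared Hilbert--Schmidt norm of the part of $C$ supported on pairs at distance more than $D$.

The remaining part of $C$ has operator norm at most $N^{-1/2}$ times the size of the largest ball of radius $D$. This size is $N^{o(1)}$ with high probability, since the maximal degree is $O(\ln N)$. Thus $\|C\|_\op\to0$ in probability when $t=\lambda\eps$, and Corollary~\ref{crit} applies.
\end{proof}

\section*{Appendix}

\subsection*{Proof of \eqref{tight}}
At fixed $t$, \eqref{immse} gives $\frac d{dt}\E|m|^2=N\E\|C\|^2$. Integrating over $[\eps/2,\eps]$ proves the first bound. For $|S|\ge2$,
\[
\la Q_{S,r}^2\ra=N^{-1}\sum_{i,k}m_i^rm_k^r\la\ds_i\ds_k\ra^{|S|}\le\|C\|^2 .
\]

For the linear terms, view $a=(m_i^r)_{i\le N}$ as a function of $y=Y^{\rm gauss}$. Then $\|\nabla a\|\le r\sqrt{tN}\|C\|$. The observable $a\cdot y-\operatorname{div}a$ estimates $\sqrt t\,a\cdot\sigma^*$ with error $a\cdot Z-\operatorname{div}a$. The second-order Stein formula \cite{BZ} states that this error has mean square $\E|a|^2+\E\tr[(\nabla a)^2]$. The posterior mean does at least as well, so at fixed $t$
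\[
\E\la Q_{\{1\},r}^2\ra\le1/t+r^2\E\|C\|^2 .
\]
Averaging over $t$ finishes the proof.

\subsection*{Proof of Proposition~\ref{example}}
In one block, let $x^*$ be the signal and $\pi$ its posterior given the side channel only. Put
\[
b^*=\lceil-\log_2\pi(x^*)\rceil,\qquad
\mathcal B=\{x:\ \pi(x)\le\pi(x^*),\ x\cdot x^*\le7h/8\}.
\]
A sample $x$ from $\pi$ is exchangeable with $x^*$. The products $x_ix_i^*$ are independent with mean at most $3/4$. Hence $\E\pi(\mathcal B)\ge1/2-o(1)$. Also $\PP(b^*>2h)\le2^{-h}$. So, for large $h$, the event
\[
\mathcal E=\{\pi(\mathcal B)\ge1/4,\ 1\le b^*\le2h\}
\]
has probability at least $1/4$.

Condition on $(\pi,x^*)\in\mathcal E$, and suppose the block has exactly $b=b^*$ parity checks. For $x\ne x^*$, the events that $x$ satisfies the checks are pairwise independent, each of probability $2^{-b}$. The posterior is proportional to the weights $2^b\pi(x)\one(x\text{ satisfies the checks})$, and the weight of $x^*$ lies in $[1,2)$.

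The total weight of $\mathcal B$ has mean $\pi(\mathcal B)$ and variance at most $2\pi(\mathcal B)$. By the Paley--Zygmund inequality it exceeds $1/8$ with probability at least $1/36$. By Markov's inequality, the total weight outside $x^*$ exceeds $72$ with probability at most $1/72$. Thus, with probability at least $1/72$, both $\{x^*\}$ and $\mathcal B$ have posterior mass at least $1/600$. In that case the posterior variance of $x\cdot x^*/\sqrt h$ is at least an absolute constant times $h=\sqrt{N/2}$.

The blocks are independent, the law of $(\pi,x^*)$ is the same in all of them, and each $b\in\{1,\ldots,2h\}$ is used once. The probabilities of the favourable events in the different blocks therefore sum to at least $1/288$. One of them occurs with probability at least $1-e^{-1/288}$, and then $\|C\|_\op$ is bounded below.

\begin{thebibliography}{99}
\bibitem{BP} J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. \emph{Comm. Math. Phys.} 393, 2022. arXiv:2005.03115.
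\bibitem{BZ} P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione. Central limit theorem for the overlaps on the Nishimori line. arXiv:2305.19943.
\bibitem{CI} H.-B. Chen and V. Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333, 2018.
\bibitem{DF} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 1984.
\bibitem{DM} T. Dominguez and J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233.
\bibitem{EKJ} A. El Alaoui, F. Krzakala and M. Jordan. Fundamental limits of detection in the spiked Wigner model. \emph{Ann. Statist.} 48, 2020.
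\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{E1} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{E2} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{GT} F. Guerra and F. L. Toninelli. Central limit theorem for fluctuations in the high temperature region of the Sherrington--Kirkpatrick spin glass model. \emph{J. Math. Phys.} 43, 2002.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
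\bibitem{JLV} H. Jiang, Y. T. Lee and S. Vempala. A generalized central limit conjecture for convex bodies. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2020.
\bibitem{KM} S. B. Korada and N. Macris. Tight bounds on the capacity of binary input random CDMA systems. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{M} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{P} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{T} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\end{thebibliography}

\end{document}
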